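# The Price of Low-Rank Excitation in Centrality Inference for Weakly Filtered Mixtures of Rank-One Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many graph signals are needed to infer the eigen-centralities in a mixture of $C$ graphs. We study dense rank-one core–periphery graphs with unknown mixing weights of at least $1/(2C)$. The filter is $(I-\alpha A)^{-1}$, the excitation matrix is non-negative, and the excitation parameters are bounded and observed. The gain-to-noise ratio is $\theta\le1$, and each node is observed with probability $\gamma$. Let $S=\lfloor\log_2C\rfloor+1$ and fix a small accuracy. For every known excitation matrix of rank $r$ on $n\ge S(r+1)$ nodes, the minimax sample size is of order $\gamma^{-1}\theta^{-(4C-2)}+\gamma^{-S}\theta^{-2\kappa}$, up to a factor $\log n$, with an explicit $\kappa\in\{S,S+1\}$. The same holds for an unknown matrix with sparse rows. For a fixed, known, full-rank matrix, the order drops to $\gamma^{-1}\theta^{-2C}$. We also find the dependence on the accuracy and on the separation of the graphs. The upper bounds rest on a new moment comparison inequality for atomic measures.

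**Index Terms:** blind centrality inference, mixture of graph signals, minimax lower bound, missing data, method of moments.

## I. Introduction

Node centrality can often be learned from graph signals without reconstructing the graph. Guarantees are available for white excitation [3] and for low-rank excitation [2]. The latter builds on the shifted filter introduced for blind community detection in [4].

He and Wai [1] extended this approach to unlabeled signals from several graphs. Their model combines low-rank excitation, weak low pass filters and missing data. They proposed batch and online expectation maximization (EM) algorithms with stationarity guarantees. In their experiments with a weak filter, accuracy deteriorates as graphs are added or entries are removed. Their analysis leaves open how much deterioration is unavoidable.

The closest statistical results concern complete data. For Gaussian location mixtures with $C$ components in fixed dimension, accuracy $\epsilon$ costs order $\epsilon^{-(4C-2)}$ samples [5]–[7]. For weak signals, the cost is tied to the first moment order that identifies the parameters [8], [9]. With missing entries, [10] gives separation thresholds for clustering Gaussian mixtures, and [11] recovers discrete populations through small identifying sets of coordinates. These works do not give the joint dependence of the estimation cost on signal strength and observation probability, nor do they treat the excitation of a graph filter.

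This paper finds that dependence for rank-one graphs. This case is the most favorable one for the premise of [1], since the shifted filter is then exactly rank one. Our contributions are:

- We prove lower bounds for all estimators, batch or online, that hold even when the filter and the excitation matrix are known. For sufficiently low excitation rank, the exponent of the inverse observation probability is $\lfloor\log_2C\rfloor+1$.
- We match these bounds up to a factor $\log n$. The main tool is an inequality that weights each moment according to the number of nodes it involves.
- We separate full-rank from rank-deficient excitation. Deleting one source from the identity excitation matrix raises the exponent of $1/\theta$ from $2C$ to $4C-2$, and that of $1/\gamma$ from $1$ to $2$.

The results concern centrality estimation, and not the labeling of individual samples. We do not claim that our estimator is computationally efficient or that EM attains these rates.

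**Organization.** Sec. II gives the model and the main theorems. Sec. III proves the lower bounds and Sec. IV the upper bounds. Supporting statements are proved in the appendices.

**Notations.** We write $\odot$ for the entrywise product, $\|X\|_{\max}$ for the largest absolute entry, $\mathbf 1_J$ for the indicator vector of $J$, and $\delta_u$ for a point mass. For a signed measure, $\nu(f)=\int f\,d\nu$. For a multi-index $k$, we set $u^k=\prod_iu_i^{k_i}$, $|k|=\sum_ik_i$ and $\pi(k)=\prod_i(k_i+1)$, and $\|k\|_0$ counts its nonzero entries.

## II. Problem Statement

Consider $C\ge2$ graphs on $n\ge2$ nodes, with adjacency matrices $A^{(c)}$. As in [1], we observe i.i.d. tuples $(y_t,z_t,\Omega_t)$, $t=1,\dots,m$, where

$$y_t=\Omega_t\odot\big(\mathcal H(A^{(w_t)})Bz_t+e_t\big),\qquad \mathcal H(A)=(I-\alpha A)^{-1}.\tag{1}$$

The hidden label satisfies $\mathbb P(w_t=c)=P_c$, and $e_t\sim\mathcal N(0,\sigma^2I)$. The entries of $\Omega_t$ are independent Bernoulli variables with mean $\gamma\in(0,1]$. The variables $w_t,z_t,\Omega_t,e_t$ are independent.

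Centrality vectors matter only up to scale. We therefore compare positive vectors through their ratios, using the Hilbert projective distance

$$d(x,x')=\max_{i,j}\big|\log(x_i/x_j)-\log(x'_i/x'_j)\big|.$$

**Assumption 1.** The matrix $B\in\mathbb R_+^{n\times r}$ has rank $r$ and its columns sum to one. The vector $z_t$ lies in $[-1,1]^r$, and no nonzero polynomial vanishes at $z_t$ almost surely.

**Assumption 2.** For given $a\in(0,1/4)$ and $\Delta\ge0$, we have $A^{(c)}=x_cx_c^\top$ with $x_c\in[a,1]^n$. Moreover, $P_c\ge1/(2C)$, and $d(x_c,x_{c'})\ge\Delta$ for $c\ne c'$.

**Assumption 3.** The filter gain satisfies $0<\alpha\le1/(2n)$ and $\theta:=\alpha/\sigma\le1$.

Assumption 2 is the continuous core–periphery model [13], with self-loops. The eigen-centrality of graph $c$ is proportional to $x_c$. Taking $\Delta=0$ imposes no separation. By the Sherman–Morrison formula,

$$\mathcal H(A^{(c)})B=B+\alpha L_c,\qquad L_c=v_cv_c^\top B,\qquad v_c=\frac{x_c}{\sqrt{1-\alpha\|x_c\|^2}}.\tag{2}$$

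Here $v_c\in[a,\sqrt2]^n$, so the entries of $L_c$ lie in $[a^2,2]$.

**Problem 1.** With the $x_c$ and $P_c$ unknown, find a set of positive vectors within Hausdorff distance $\epsilon$ of $\{x_1,\dots,x_C\}$ with respect to $d$.

Let $m^\star$ be the least $m$ for which some estimator solves Problem 1 with probability at least $2/3$ under every model satisfying Assumption 2. All other model quantities, including $B$, are known unless stated otherwise.

### A. Minimax Sample Complexity

Set $\rho=\max\{\Delta,\epsilon\}$ and $S=\lfloor\log_2C\rfloor+1$. For $1\le s\le S$, define

$$\kappa_s=\lfloor2^{2-s}C\rfloor+s-2,\qquad R_s=\frac{\rho^2}{\epsilon^2}\cdot\frac1{\gamma^{s}(\theta\rho)^{2\kappa_s}}.$$

Thus $\kappa_1=2C-1$ and $\kappa_2=C$, while $\kappa_S-S$ is the second leading binary digit of $C$.

The theorems below hold under Assumptions 1–3 whenever $\rho\le\rho_0$, for a constant $\rho_0\in(0,1]$. Unless stated otherwise, $\rho_0$, the generic constant $K$, and the constants in $\lesssim$ and $\asymp$ depend only on $C,r,a$ and the law of $z_t$.

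**Theorem 1 (Low-rank excitation).** *If $n\ge S(r+1)$, then for every $B$,*

$$R_1+R_S\;\lesssim\;m^\star\;\lesssim\;(R_1+R_S)\log n.$$

*The upper bound also holds when $B$ is unknown, provided each row has fewer than $r/4$ nonzero entries. The bound $m^\star\gtrsim R_1$ needs only $r<n$.*

**Theorem 2 (Full-rank excitation).** *If $r=n$, then, with constants that may also depend on $B$,*

$$m^\star\asymp\frac{\rho^2}{\epsilon^2}\cdot\frac1{\gamma\,\theta^{2C}\rho^{4C-2}}.$$

**Theorem 3 (Partial excitation).** *Let $B$ consist of the first $r<n$ columns of the identity, and let $s=\min\{S,n-r+1\}$. Then*

$$R_1+R_s\;\lesssim\;m^\star\;\lesssim\;(R_1+R_s)\log n.$$

In Theorem 3, each unexcited node raises the exponent of $1/\gamma$ by one until it reaches $S$. Table I lists the first cases of Theorems 1 and 2.

**Table I.** Order of $m^\star$ for fixed $n$ and $B$, with $\Delta=0$.

| $C$ | $r=n$ | $n\ge S(r+1)$ |
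|---|---|---|
| 2 | $\gamma^{-1}\theta^{-4}\epsilon^{-6}$ | $\gamma^{-1}(\theta\epsilon)^{-6}+\gamma^{-2}(\theta\epsilon)^{-4}$ |
| 3 | $\gamma^{-1}\theta^{-6}\epsilon^{-10}$ | $\gamma^{-1}(\theta\epsilon)^{-10}+\gamma^{-2}(\theta\epsilon)^{-6}$ |
| 4 | $\gamma^{-1}\theta^{-8}\epsilon^{-14}$ | $\gamma^{-1}(\theta\epsilon)^{-14}+\gamma^{-3}(\theta\epsilon)^{-6}$ |
| 5 | $\gamma^{-1}\theta^{-10}\epsilon^{-18}$ | $\gamma^{-1}(\theta\epsilon)^{-18}+\gamma^{-3}(\theta\epsilon)^{-6}$ |

The standard parity construction illustrates the exponent $S$. It also shows that this obstruction is not special to rank-one graphs.

**Example 1.** Let $C=2^{S-1}$, and suppose that rows $2j-1$ and $2j$ of $B$ coincide for $j=1,\dots,S$. Take any graph $A$, any graph filter and any $\sigma\ge0$. For $J\subseteq\{1,\dots,S\}$, let $\Pi_J$ swap the pairs indexed by $J$. Then $\mathcal H(\Pi_JA\Pi_J^\top)B=\Pi_J\mathcal H(A)B$.

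Compare the uniform mixtures of these graphs over even $|J|$ and over odd $|J|$. If a sample misses pair $j$, toggling $j$ shows that it has the same law under both. Distinguishing the mixtures with probability $2/3$ therefore needs $m\ge(2\gamma)^{-S}/3$. If the core of $A$ contains exactly one node of each pair, no core set occurs in both mixtures.

## III. Lower Bounds

We construct two mixing distributions that are hard to distinguish, and then realize them by graphs. Moment matching and the expansion behind Lemma 2 are standard [6], [8]. Both lemmas are proved in Appendix A.

**Lemma 1.** *There is $\tau_0=\tau_0(C)>0$ with the following property. For $1\le s\le S$ and $0<\tau\le\tau_0$, there are probability measures $\mu^\pm$ on $[-1,1]^s$, each with $C$ atoms of mass at least $1/(2C)$, such that:*

1. *Atoms of the same measure are $\gtrsim1$ apart, and the supports have Hausdorff distance $\gtrsim\tau$.*
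2. *Moments of degree below $\kappa_s$ agree, and all moments differ by $\lesssim\tau$, uniformly in the degree.*
3. *The marginals on every proper subset of the coordinates agree.*

Write $H^2=\int(\sqrt{dQ^+}-\sqrt{dQ^-})^2$ for the squared Hellinger distance between two laws $Q^\pm$.

**Lemma 2.** *Let $g:\mathbb R^s\to\mathbb R^D$ be a polynomial of degree at most $\ell$. Suppose that the Euclidean norms of its non-constant coefficients sum to $\lesssim\theta$. For $0<h\le1$, the laws $Q^\pm=\int\mathcal N(g(hu),I)\,\mu^\pm(du)$ satisfy*

$$H^2\lesssim\tau^2h^{2\kappa_s}\theta^{2\lceil\kappa_s/\ell\rceil}.$$

We use Le Cam's two-point argument. If two models have centrality sets more than $2\epsilon$ apart, a solution of Problem 1 distinguishes them. Their $m$-sample total variation distance is then at least $1/3$. It is also at most $\sqrt{mH^2}$, where $H^2$ refers to one sample. Hence

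$$m^\star\ge1/(9H^2).\tag{3}$$

Fix any profile $x^0\in[2a,1/2]^n$, for example one with a pronounced core, and let $v^0$ be its rescaling in (2). The inverse rescaling is $x=v/\sqrt{1+\alpha\|v\|^2}$. Consequently, every $v$ within an entrywise factor $\sqrt2$ of $v^0$ corresponds to some $x\in[a,1]^n$.

Set $\tau=\tau_0\epsilon/\rho$ and $h=K_0\rho$, where $K_0$ is a large constant. Take $\rho_0$ small enough that $h\le1/8$. Given vectors $p_1,\dots,p_s$ with disjoint supports and $\|p_j\|_\infty=1$, define

$$v(u)=v^0\odot\Big(\mathbf 1+h\sum_{j=1}^su_jp_j\Big),\qquad u\in[-1,1]^s.\tag{4}$$

Drawing $u$ from $\mu^+$ or $\mu^-$ gives two mixtures of $C$ graphs.

**Proof of the lower bounds in Theorem 1.** We show that $m^\star\gtrsim R_s$ whenever $s\le S$ and $s(r+1)\le n$. Choose $s$ disjoint sets of $r+1$ nodes. Each supports a vector $p_j$ with $\|p_j\|_\infty=1$ and $B^\top(v^0\odot p_j)=0$. Then $B^\top v(u)=B^\top v^0$, so

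$$L(u)=v(u)(v^0)^\top B\tag{5}$$

is affine in $u$.

Since $B$ is non-negative and $B^\top v(u)=B^\top v(u')$, the numbers $\log(v_i(u)/v_i(u'))$ cannot all be positive or all be negative. Their range is thus at least their largest absolute value, which gives

$$d(v(u),v(u'))\ge\tfrac h2\|u-u'\|_\infty.\tag{6}$$

For large $K_0$, Lemma 1(1) shows that both mixtures satisfy Assumption 2 and that their centrality sets are more than $2\epsilon$ apart.

Condition on $(z,\Omega)$ and divide the observed entries by $\sigma$. By (5), Lemma 2 applies with $\ell=1$. Indeed, the non-constant coefficients are $\theta\,((v^0)^\top Bz)\,\Omega\odot v^0\odot p_j$, each of norm at most $2r\sqrt{r+1}\,\theta$.

If $\Omega$ misses the support of some $p_j$, the two conditional laws coincide by Lemma 1(3). It meets all $s$ supports with probability at most $((r+1)\gamma)^s$. Averaging over $(z,\Omega)$ yields

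$$H^2\lesssim\gamma^s\tau^2(h\theta)^{2\kappa_s}\asymp1/R_s.$$

Now apply (3) with $s=1$ and with $s=S$. ∎

### A. Extension to Full-Rank and Partial Excitation

**Proof of the lower bound in Theorem 2.** Use (4) with $s=1$ and $p_1=\mathbf 1_{\{1\}}$. Comparing nodes 1 and 2 gives (6). The matrix $L(u)=v(u)v(u)^\top B$ is now quadratic in $hu$, so Lemma 2 applies with $\ell=2$ and $\lceil\kappa_1/2\rceil=C$. A sample is uninformative when $\Omega=0$, and $\mathbb P(\Omega\neq0)\le n\gamma$. Hence $H^2\lesssim\gamma\tau^2h^{4C-2}\theta^{2C}$, and (3) concludes. ∎

**Proof of the lower bound in Theorem 3.** For any index $s\le\min\{S,n-r\}$, the proof for Theorem 1 applies with $p_j=\mathbf 1_{\{r+j\}}$. This includes the index $1$.

It remains to treat $s=n-r+1\le S$. Keep these $p_j$ for $j<s$, and put $p_s=\mathbf 1_{\{1,\dots,r\}}$. Then $B^\top v(u)=(1+hu_s)B^\top v^0$. Assign to $u$ the graph whose rescaled vector is $v(u)/\sqrt{1+hu_s}$. This vector is within a factor $\sqrt2$ of $v^0$, and its matrix $L$ is again (5). The bound on $H^2$ is therefore unchanged.

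For the separation, recall from Appendix A that all atoms have $|u_s|\le\tau$. Two distinct atoms either differ by $\gtrsim1$ in a coordinate $j<s$, or differ only in coordinate $s$, by $2\tau$. In the first case, comparing nodes $r+j$ and $1$ gives $d\ge h|u_j-u'_j|/2-4h\tau\gtrsim h$, after decreasing $\tau_0$. In the second, comparing nodes $r+1$ and $1$ gives $d\ge h\tau$. Thus (3) applies as before. ∎

## IV. Moment Matching Estimator

A moment that involves $s$ nodes is visible in a fraction $\gamma^s$ of the samples. We therefore need to know which moments suffice, and how precisely each must be estimated. The relevant index set is the hyperbolic cross

$$\Upsilon=\{k:\pi(k)\le2C\}.$$

Every nonzero $k\in\Upsilon$ satisfies

$$\|k\|_0\le S,\qquad |k|\le\kappa_{\|k\|_0}.\tag{7}$$

The first bound follows from $\pi(k)\ge2^{\|k\|_0}$. For the second, replacing two positive entries $(k_i,k_j)$ by $(k_i+k_j-1,1)$ preserves $|k|$ and does not increase $\pi(k)$. So with $s$ nonzero entries, $|k|$ is largest at $(\lfloor2^{2-s}C\rfloor-1,1,\dots,1)$.

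The differences $\kappa_s-\kappa_{s+1}=\lceil\frac12\lfloor2^{2-s}C\rfloor\rceil-1$ are non-negative and non-increasing. Hence $\log R_s$ is convex in $s$, and

$$\max_{1\le j\le s}R_j=\max\{R_1,R_s\}.\tag{8}$$

We extend $\kappa_s$ monotonically by $\kappa_0=\kappa_1$ and $\kappa_s=0$ for $s>S$. Call a smooth function $f$ on $\mathbb R^D$ *$\rho$-regular* if $|\partial^kf|\le\rho^{-|k|}$ for all $k\in\{0,\dots,2C-1\}^D$.

**Proposition 1.** *Let $\nu$ be a signed measure with at most $2C$ atoms in $[-1,1]^D$, and let $0<\rho\le1$. Every $\rho$-regular $f$ satisfies*

$$|\nu(f)|\le K\max_{k\in\Upsilon}\ \rho^{-\kappa_{\|k\|_0}}\,|\nu(u^k)|,$$

*where $K$ depends only on $C$ and $D$.*

Sauer [12] showed that the monomials indexed by $\Upsilon$ interpolate on any $2C$ points, and left conditioning aside. Moment comparison by projections [6], [7] charges the exponent $2C-1$ to every moment. Proposition 1 charges that exponent only to moments of at most one coordinate. Moments of two coordinates are charged $C$, those of three are charged $\lfloor C/2\rfloor+1$, and so on.

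**Corollary 1.** *Let $\mu$ and $\mu'$ each be a sum of $C$ point masses of size at least $\beta$ in $[-1,1]^D$. In the $\ell_\infty$ norm, suppose that the points of each measure are at least $\Delta$ apart and that the supports have Hausdorff distance at least $\epsilon$. If $\rho=\max\{\Delta,\epsilon\}\le1$, then some $k\in\Upsilon$ satisfies*

$$|\mu(u^k)-\mu'(u^k)|\ge K^{-1}\beta\,\epsilon\,\rho^{\kappa_{\|k\|_0}-1},$$

*where $K$ depends only on $C$.*

Both statements are proved in Appendix B. To apply them, suppose that we have a matrix $B_0$ with $\|B_0-B\|_{\max}\le3\alpha$. Define

$$F_c=L_c+(B-B_0)/\alpha,\qquad M_k(z)=\sum_{c=1}^CP_c\,(F_cz)^k.$$

Note that $\|F_c\|_{\max}\le5$. The next lemma is proved in Appendix C.

**Lemma 3.** *(a) Without knowledge of $B$, a number $K\gamma^{-1}\theta^{-2}\log n$ of samples yields such a $B_0$ with probability at least $5/6$.*

*(b) Given such a $B_0$ and $m\ge K\log n$ fresh samples, there are polynomial estimates $\widehat M_k$ such that, with probability at least $5/6$, all $k\in\Upsilon$ satisfy*

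$$\sup_{z\in[-1,1]^r}|\widehat M_k(z)-M_k(z)|\le\zeta_k:=K\theta^{-|k|}\gamma^{-\|k\|_0/2}\sqrt{\frac{\log n}{m}}.\tag{9}$$

**Algorithm 1: Moment Matching for Problem 1**

1. If $B$ is known, set $B_0=B$. Otherwise, compute $B_0$ from half of the data.
2. Compute $\widehat M_k$, $k\in\Upsilon$, from the remaining data.
3. Return the centralities of any model in the assumed class whose moments satisfy (9) and whose excitation matrix is entrywise within $3\alpha$ of $B_0$.

With probability at least $2/3$, the true model is feasible in step 3. We work on this event and mark the returned model by primes. Then $|M_k-M'_k|\le2\zeta_k$ on $[-1,1]^r$. In each proof below, we suppose that the error exceeds $\epsilon$ and deduce an upper bound on $m$. Any larger $m$ then solves Problem 1.

**Proof of the upper bounds in Theorem 1.** For any two rows $i,i'$, there is a column $j$ in which $B$ and $B'$ agree on both rows. This is immediate if $B$ is known. In the sparse case, the four rows involved have fewer than $r$ nonzero entries in total. Since $x_i/x_{i'}=L_{ij}/L_{i'j}$ and the entries of $L$ are at least $a^2$, any two of the $2C$ graphs satisfy

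$$d(x,x')\le2a^{-2}\|F-F'\|_{\max}.\tag{10}$$

We next use a random projection, as in [7]. If $z$ is uniform on $[-\frac1{5r},\frac1{5r}]^r$ and $w\ne0$, then $\mathbb P(|w^\top z|\le t\|w\|_\infty)\le5rt$. By a union bound, some $z$ in this cube satisfies $\|(F-F')z\|_\infty\gtrsim\|F-F'\|_{\max}$ for all pairs of the $2C$ matrices.

The measures $\sum_cP_c\delta_{F_cz}$ and $\sum_cP'_c\delta_{F'_cz}$ lie in $[-1,1]^n$. They satisfy the hypotheses of Corollary 1 with $(\epsilon/K,\Delta/K)$ in place of $(\epsilon,\Delta)$. Hence some $k\in\Upsilon$, with $s=\|k\|_0$, satisfies

$$\epsilon\rho^{\kappa_s-1}\lesssim|M_k(z)-M'_k(z)|\le2\zeta_k.$$

Here $k\neq0$, as both measures have mass one. By (7) and $\theta\le1$, this forces $m\lesssim R_s\log n$. Now apply (8). ∎

### A. Extension to Full-Rank and Partial Excitation

**Proof of the upper bound in Theorem 2.** We show that single-node moments of degree $C$ suffice. For $k=C\mathbf 1_{\{i\}}\in\Upsilon$,

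$$M_k(z)=\sum_cP_c\,v_{c,i}^C\,(v_c^\top Bz)^C.$$

Since $B$ is invertible, we may read off the coefficients in the variable $Bz$. Thus every monomial $\varphi$ of degree $2C$ that is divisible by some $v_i^C$ satisfies

$$\Big|\sum_cP_c\varphi(v_c)-\sum_cP'_c\varphi(v'_c)\Big|\lesssim\theta^{-C}(m\gamma)^{-1/2}.\tag{11}$$

Put $\xi_c=a(v_{c,2},\dots,v_{c,n})/v_{c,1}\in[a^2,1]^{n-1}$. Then $d(x,x')\le2a^{-2}\|\xi-\xi'\|_\infty$. Consider the reweighted measure $\mu=\sum_cP_cv_{c,1}^{2C}\delta_{\xi_c}$, and define $\mu'$ likewise. For $k=(k_2,\dots,k_n)\in\Upsilon$,

$$\mu(u^k)=a^{|k|}\sum_cP_c\,v_{c,1}^{2C-|k|}\prod_{i\ge2}v_{c,i}^{k_i}.$$

If $|k|\le C$, this monomial is divisible by $v_1^C$. If $|k|>C=\kappa_2$, then (7) shows that $k$ has a single nonzero entry $k_i$, so the monomial is divisible by $v_i^C$.

Therefore (11) controls every moment of $\mu-\mu'$ indexed by $\Upsilon$. Corollary 1, with $\beta=a^{2C}/(2C)$, gives $\epsilon\rho^{2C-2}\lesssim\theta^{-C}(m\gamma)^{-1/2}$. This is the required bound on $m$. ∎

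**Proof of the upper bound in Theorem 3.** Rows $1,r+1,\dots,n$ of $L$ contain all the products $v_1v_i$, $1\le i\le n$. Thus (10) holds when only these $n-r+1$ rows are kept. Repeating the proof for Theorem 1 on these rows gives an index with $\|k\|_0\le\min\{S,n-r+1\}$, and (8) concludes. ∎

## V. Conclusions

For weakly filtered mixtures of rank-one graphs under Assumptions 1–3, we found the sample complexity of centrality inference in three excitation regimes, up to at most a factor $\log n$. With complete data, rank deficiency nearly squares the cost of a weak filter. Low rank also makes the cost of missing data superlinear in $1/\gamma$. The lower bounds apply to every larger class of graphs, so they limit any improvement of the algorithms in [1]. The dependence of the constants on $C$, and the attainability of these rates by EM, remain open.

## Appendix A: Proofs of Lemmas 1 and 2

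**Lemma 1, case $s=1$.** Let $\mu^-$ be uniform on $C$ fixed distinct points of $(-\frac12,\frac12)$. Consider the map from the $C$ nodes and $C$ weights to the moments of degree $0,\dots,2C-1$. Up to column scaling, its Jacobian is a confluent Vandermonde matrix, so it is invertible. The inverse function theorem gives a measure $\mu^+$, smooth in $\tau$, whose last moment is larger by $\tau$ and whose other moments in this range are unchanged.

Nodes and weights move by $O(\tau)$, and the nodes stay in $[-\frac12,\frac12]$. This gives the mass bound and (2). Some node has nonzero velocity at $\tau=0$. Otherwise, the first $C$ moment equations would force the weights to have zero velocity too, and the last moment could not change. This gives (1), and (3) is trivial.

**Lemma 1, case $s\ge2$.** Let $q=\lfloor2^{2-s}C\rfloor-1\ge1$. Let $\nu_1$ put weight $(-1)^l/q$ at $\frac12\cos(l\pi/q)$ for $0\le l\le q$, with the two end weights halved. By discrete orthogonality of the Chebyshev polynomials, $\nu_1$ annihilates all polynomials of degree below $q$. Set

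$$\nu_j=\tfrac12(\delta_1-\delta_{-1})\quad(1<j<s),\qquad\nu_s=\tfrac12(\delta_\tau-\delta_{-\tau}),\qquad\nu=\nu_1\otimes\dots\otimes\nu_s.$$

The positive and negative parts of $\nu$ each have mass $1/2$ and $C'=(q+1)2^{s-2}\le C$ atoms. Every atom has mass at least $1/(4C')$. Multiply both parts by $2C'/C$. Then add to both the same $C-C'$ atoms of mass $1/C$, at fixed distinct points of $[\frac34,1]\times\{0\}^{s-1}$. This defines $\mu^\pm$.

Atoms of the same measure differ in their first $s-1$ coordinates, which do not depend on $\tau$. For small $\tau$, the supports have Hausdorff distance $2\tau$. This gives (1). A monomial has nonzero $\nu$-integral only if its degree is at least $q+s-1=\kappa_s$, and that integral is at most $\tau$ in absolute value. This gives (2). Each factor $\nu_j$ has total mass zero, which gives (3). ∎

**Lemma 2.** Translate $g$ so that $g(hu)$ has mean zero under $\mu^-$. The norms of all coefficients of $g$ then sum to some $b\lesssim\theta$. Let $\phi_w$ be the density of $\mathcal N(w,I)$. By Jensen's inequality, the density of $Q^-$ is at least $e^{-b^2/2}\phi_0$. Using $\int\phi_w\phi_{w'}/\phi_0=e^{w^\top w'}$, we obtain

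$$H^2\le\chi^2(Q^+\|Q^-)\le e^{b^2/2}\sum_{l\ge0}\frac1{l!}\Big\|\int g(hu)^{\otimes l}\,(\mu^+-\mu^-)(du)\Big\|^2.$$

The polynomial $g^{\otimes l}$ has degree at most $\ell l$, and its coefficient norms sum to at most $b^l$. By Lemma 1(2), the integral vanishes if $\ell l<\kappa_s$. Otherwise its norm is $\lesssim\tau h^{\kappa_s}b^l$. Summing over $l\ge\lceil\kappa_s/\ell\rceil$ proves the claim. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 1

Put $N=2C$. Constants in this appendix depend only on $N$ and $D$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-1,1)$.

We first treat the unit scale. We then pass from fine to coarse scales, discarding coordinates along the way.

**Lemma 4.** *Let $\nu$ have at most $j\le N$ atoms in $[-1,1]^D$. If $f$ satisfies the bounds of $1$-regularity on this cube, then $|\nu(f)|\le K\max_{\pi(k)\le j}|\nu(u^k)|$.*

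*Proof.* Interpolate $f$ in tensor Newton form on the product grid generated by the atoms. Divided differences are bounded by the corresponding derivatives, so

$$|\nu(f)|\le K\,\mathfrak m(\nu),\qquad\mathfrak m(\nu):=\max_{k\in\{0,\dots,N-1\}^D}|\nu(u^k)|.\tag{12}$$

If the lemma fails, there are measures $\nu_i$ with at most $j$ atoms such that $\mathfrak m(\nu_i)=1$ and $\nu_i(u^k)\to0$ whenever $\pi(k)\le j$. By (12), every fixed moment of $\nu_i$ is bounded. A diagonal subsequence therefore converges to a nonzero linear functional $\Lambda$ on polynomials. Every finite matrix $[\Lambda(u^{l+l'})]$ has rank at most $j$, as a limit of such matrices.

Let $k$ be the first index in graded lexicographic order with $\Lambda(u^k)\ne0$. Consider the matrix $[\Lambda(u^{l+k-l'})]$, indexed by $0\le l,l'\le k$ entrywise. It is triangular with nonzero diagonal. Its size is $\pi(k)$, so $\pi(k)\le j$. But then $\Lambda(u^k)=0$, a contradiction. ∎

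For $T\subseteq\{1,\dots,D\}$, let $\|\nu\|_{\rho,T}$ be the supremum of $|\nu(f)|$ over $\rho$-regular functions of the coordinates in $T$.

**Lemma 5.** *Let $\nu$ have at most $N$ atoms, and let $0<\rho<\rho'$. Suppose that no coordinate difference $|u_i-u'_i|$ between atoms lies in $(\rho,\rho')$. Then every $T$ has a subset $T'$ with*

$$\|\nu\|_{\rho,T}\le K(\rho'/\rho)^{\kappa_{|T'|}}\|\nu\|_{\rho',T'}.$$

*Proof.* If $\rho'\le4\rho$ or $T=\emptyset$, take $T'=T$. Assume otherwise.

*Step 1: form cells.* Among the values taken by one coordinate, differing by at most $\rho$ is an equivalence relation, because $2\rho<\rho'$. Choose a representative in each class. Round the $T$-coordinates of each atom to these representatives, and group atoms with the same result into a *cell* $G$ with *label* $\lambda_G\in\mathbb R^T$. For $k\in\Upsilon$ supported in $T$, put

$$a_{G,k}=\sum_{u\in G}\nu(\{u\})\Big(\frac{u_T-\lambda_G}{\rho}\Big)^k.$$

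Applying Lemma 4 in each rescaled cell gives, for a constant $K_1\ge1$,

$$\|\nu\|_{\rho,T}\le K\max_{G,k}|a_{G,k}|,\qquad|a_{G,k}|\le K_1\max_{\pi(l)\le|G|}|a_{G,l}|.\tag{13}$$

*Step 2: select a moment.* Let $\omega=1/(2K_1N\cdot N!)$. Choose $(G_0,k)$ to maximize $\omega^{\pi(k)}|a_{G,k}|$, and put $V=|a_{G_0,k}|$. By (13), $\|\nu\|_{\rho,T}\le KV$, so we may assume $V>0$.

Call a cell *large* if $|G|\ge\pi(k)$. For any other cell, (13) and maximality give $|a_{G,k}|\le K_1\omega V$. In particular, $G_0$ is large. The number $q$ of large cells satisfies $q\,\pi(k)\le N$.

*Step 3: prevent cancellation using few coordinates.* We use the halving argument for partial identification [11]. Given several labels, pick a coordinate on which they differ and keep those with its least frequent value. At most half remain. Hence any nonempty set of at most $q$ labels has a member that is isolated by at most $\log_2q$ coordinates.

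Form a $0/1$ matrix with one column per large cell. Its rows are the indicators of the sets $\{G:(\lambda_G)_J=\lambda\}$, for $J\subseteq T$ with $|J|\le\log_2q$. Halving the support of any nonzero vector shows that the matrix has full column rank. Apply Cramer's rule to an invertible $q\times q$ submatrix, whose determinant is a nonzero integer. It follows that for some $(J,\lambda)$, the sum of $a_{G,k}$ over the matching large cells has absolute value at least $V/N!$.

Including the remaining matching cells changes this sum by at most $NK_1\omega V=V/(2\cdot N!)$. Set $T'=J\cup\operatorname{supp}k$, and split the sum according to the labels on $T'$. There are at most $N$ parts, so some restricted label $\lambda^*$ satisfies

$$\Big|\sum_{G:(\lambda_G)_{T'}=\lambda^*}a_{G,k}\Big|\ge\frac V{2N\cdot N!}.\tag{14}$$

*Step 4: test at the coarser scale.* Define

$$f(u)=\prod_{i\in T'}\Big(\frac{u_i-\lambda_i^*}{\rho'}\Big)^{k_i}\chi\Big(\frac{u_i-\lambda^*_i}{\rho'}\Big).$$

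The function $f/K$ is $\rho'$-regular. The product of cutoffs equals $1$ on the cells in (14), and $0$ on all other atoms. Thus $\nu(f)$ is $(\rho/\rho')^{|k|}$ times the sum in (14), and

$$V\le K(\rho'/\rho)^{|k|}\|\nu\|_{\rho',T'}.$$

Finally, $k'=k+\mathbf 1_{J\setminus\operatorname{supp}k}$ has support $T'$ and satisfies $\pi(k')\le2^{|J|}\pi(k)\le N$. By (7), $|k|\le|k'|\le\kappa_{|T'|}$. ∎

**Proof of Proposition 1.** List $\rho$, $1$, and all coordinate differences between them in increasing order. There are at most $DN^2+2$ such scales. Apply Lemma 5 to consecutive scales, starting with all $D$ coordinates. The coordinate sets decrease to a final set $T$. Since $\kappa_s$ is non-increasing, every exponent encountered is at most $\kappa_{|T|}$. Therefore

$$|\nu(f)|\le K\rho^{-\kappa_{|T|}}\|\nu\|_{1,T}.$$

By Lemma 4, $\|\nu\|_{1,T}\le K|\nu(u^k)|$ for some $k\in\Upsilon$ supported in $T$. The inequality $\kappa_{|T|}\le\kappa_{\|k\|_0}$ completes the proof. ∎

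**Proof of Corollary 1.** For each pair of the $2C$ points, keep one coordinate that attains their $\ell_\infty$ distance. This preserves all distances and reduces to $D\le2C^2$.

By symmetry, let $u^*$ be a point of $\mu$ at distance at least $\epsilon$ from every point of $\mu'$. The function $b(u)=\prod_i\chi(2(u_i-u_i^*)/\rho)$ vanishes outside the open ball of radius $\rho/2$ about $u^*$. If this ball contains no point of $\mu'$, take $f=b$.

Otherwise $\epsilon<\rho$, so $\rho=\Delta$. The ball then contains exactly one point $u'$ of $\mu'$, and no point of $\mu$ besides $u^*$. Choose $i$ with $|u_i^*-u'_i|\ge\epsilon$, and take $f(u)=b(u)(u_i-u_i')/\rho$.

In both cases, $f/K$ is $\rho$-regular and $|(\mu-\mu')(f)|\ge\beta\epsilon/\rho$. Apply Proposition 1. ∎

## Appendix C: Proof of Lemma 3

**(a)** Let $\bar M=B+\alpha\sum_cP_cL_c$, so that $\|\bar M-B\|_{\max}\le2\alpha$. When node $i$ is observed, $y_i=(\bar Mz)_i+\xi$, with $\mathbb E[\xi\mid z]=0$ and $\mathbb E[\xi^2\mid z]\lesssim\sigma^2$. The matrix $\Sigma=\mathbb E[zz^\top]$ is positive definite by Assumption 1.

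On a group of $m'$ samples,

$$\mathbb E\Big\|\frac1{\gamma m'}\sum_t\Omega_{t,i}z_tz_t^\top-\Sigma\Big\|^2\lesssim\frac1{\gamma m'},\qquad\mathbb E\Big\|\frac1{\gamma m'}\sum_t\Omega_{t,i}\xi_tz_t\Big\|^2\lesssim\frac{\sigma^2}{\gamma m'}.$$

Take $m'\ge K\gamma^{-1}\theta^{-2}$. By Chebyshev's inequality, least squares estimates row $i$ of $\bar M$ within $\alpha$ with probability at least $0.9$. Let $B_0$ be the entrywise median over $K\log n$ groups. Hoeffding's inequality and a union bound over the rows prove (a).

**(b)** Let $\tilde y=(y-B_0z)/\sigma$. Given $z$ and the label $c$, its observed entries are independent, with laws $\mathcal N(\theta(F_cz)_i,1)$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_l(X)=b^l$ for $X\sim\mathcal N(b,1)$. Therefore

$$W_k=\theta^{-|k|}\gamma^{-\|k\|_0}\prod_{i:k_i>0}\Omega_i\,\mathrm{He}_{k_i}(\tilde y_i)$$

satisfies $\mathbb E[W_k\mid z]=M_k(z)$. The Gaussian means are at most $5r$ in absolute value, so $\mathbb E[W_k^2\mid z]\lesssim\theta^{-2|k|}\gamma^{-\|k\|_0}$.

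By Assumption 1, the polynomials of degree at most $2C$ have a basis $\{\psi_l\}$ that is orthonormal under the law of $z$. The coefficient of $\psi_l$ in $M_k$ is $\mathbb E[W_k\psi_l(z)]$. Estimate it by the median of $K\log n$ group means. There are $\lesssim|\Upsilon|\le(2Cn)^S$ coefficients, and each $\psi_l$ is bounded on $[-1,1]^r$. The inequalities of Chebyshev and Hoeffding, followed by a union bound, give (9). ∎
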